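\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Locally private inference for a directed network model with covariates: the minimax rate for homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed networks are often collected by asking each person for a list of contacts. Private inference for the directed $\beta$-model with covariates has so far relied on a curator who sees all these lists. We determine how well the homophily parameter $\gamma$ can be estimated without a curator, when every respondent protects her entire list by $\eps$-local differential privacy. For $n$ nodes, expected degrees of order $D\in[1,n]$, fixed $\eps$, and attribute-based covariates of which at least one is binary, the minimax rate is
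$\{n\min(D,\sqrt n)\}^{-1/2}$.
Our bounds match up to constants, except for a factor of at most $(\log n)^{1/4}$ when $\sqrt n<D<\sqrt n\log n$. Thus the non-private rate is attainable up to degree $\sqrt n$. Beyond that point the unknown receiver effects stop all further improvement. For dense networks the rate is $(n\eps^2)^{-3/4}$ with interaction and $(n\eps^2)^{-1/2}$ without it. The optimal protocol has three rounds and takes at most one bit from each respondent. It also yields asymptotically normal estimators that need no bias correction. The lower bound allows repeated adaptive questioning and rests on a simulation of any protocol by adaptive Gaussian linear measurements.
\end{abstract}

\section{Introduction}

People differ in how many ties they send and receive, and they tend to form ties with people like themselves. To measure the second effect, homophily, one has to control for the first, degree heterogeneity. The $\beta$-model with covariates of Graham \cite{graham}, in the directed form of Yan et al.\ \cite{yjfl}, does this with $2n$ degree parameters $\theta$ and a $p$-dimensional homophily parameter $\gamma$. The data often come from a survey. In Lazega's study \cite{lazega}, for instance, each lawyer named the colleagues whose advice he or she had sought. Such a list is known to one person, who may not wish to show it to anyone, including the investigator.

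Differential privacy \cite{dwork} is the usual standard for limiting such disclosure. Karwa and Slavkovi\'c \cite{ks} developed inference for the $\beta$-model from a degree sequence with Laplace noise, and Yan \cite{yan21} treated bi-degree sequences. Later, Yan \cite{yan23} added covariates to the undirected model. Luo, Qin and Xu \cite{lqx}, whose paper is our starting point, studied the directed model with covariates. For bounded parameters and a fixed privacy level, they estimate $\gamma$ at rate $\log n/n$ and obtain a normal limit with a bias term. They leave sparse networks open. In these works a curator holds the true network, and the unit of protection is one edge.

Local differential privacy \cite{klnrs,djw} removes the curator. Chang et al.\ \cite{chang} estimated the $\beta$-model from independently flipped edges. Mandal and Nandy \cite{mn} gave minimax bounds for degree parameters under local and central privacy. Both papers protect single edges and have no covariates. Raskhodnikova et al.\ \cite{rswz} studied local node privacy, including near-optimal estimation of the Erd\H os--R\'enyi parameter. Rutter et al.\ \cite{rutter} released descriptive indices of connectedness between groups. Outside network analysis, Kent et al.\ \cite{kby} obtained minimax rates when each user protects a whole sample.

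To our knowledge, the optimal accuracy for $\gamma$ under local privacy has not been determined. When whole lists are protected, there are two difficulties.
(1) The degree parameters cannot be estimated and plugged in. The transcript is private with respect to the only row that involves a given sender effect, and each message has to serve $n$ unknown receiver effects.
(2) The analyst may adapt each question to the earlier answers. Information bounds for such protocols are available for estimating a full parameter and for testing against a fixed null \cite{acharya,bco}. Here we must instead compare two high-dimensional mixtures, each of which the protocol partly learns.

Our contributions are as follows. Write $N=n\eps^2$, and let $D$ be the order of the expected degrees. First, we construct a three-round protocol with error
\[
O_p\{(ND)^{-1/2}+N^{-3/4}\}
\]
at every sparsity level, down to bounded degrees. Next, we give a studentized normal limit without a bias term. Finally, we prove that both terms of the rate are necessary, that the second is caused by the receiver effects, and that interaction is needed to reach it in dense networks. For fixed $\eps$ the rates are:
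\begin{center}
\begin{tabular}{lcc}
\toprule
 & $1\le D\le\sqrt n$ & $\sqrt n\log n\le D\le n$\\
\midrule
Interactive, receiver effects known & $(nD)^{-1/2}$ & $(nD)^{-1/2}$\\
Interactive & $(nD)^{-1/2}$ & $n^{-3/4}$\\
One round (lower bound, attained if $D\asymp n$) & $(nD)^{-1/2}$ & $\sqrt D/n$\\
\bottomrule
\end{tabular}
\end{center}

Several ingredients come from earlier work. Our moment condition is a block version of the tetrad identity \cite{charb,graham,joch}. The last round is a one-step correction for a quadratic functional, as in Bickel and Ritov \cite{br}. Butucea et al.\ \cite{brs} showed that interaction improves locally private estimation of such a functional of a density. The complex product that replaces truncation is familiar from McLeish's central limit theorem \cite{mcleish}. The rejection step in our lower bound resembles the simulation of local randomizers by statistical queries in \cite{klnrs}. The main new step is to simulate the protocol in such a way that the posterior of the receiver effects stays exactly Gaussian.

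Section 2 describes the model, the privacy requirement and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

\section{Model and differential privacy}

\subsection{The directed $\beta$-model with covariates}

Let $A=(a_{ij})$ be the adjacency matrix of a directed graph on $n$ nodes without loops. The entries are independent, with
\begin{equation}\label{model}
\pi_{ij}=\Prob(a_{ij}=1)=\frac{\rho\, e^{\alpha_i+\beta_j+Z_{ij}^\top\gamma}}{1+\rho\, e^{\alpha_i+\beta_j+Z_{ij}^\top\gamma}},\qquad i\ne j .
\end{equation}
Here $\alpha_i$ is a sender effect, $\beta_j$ is a receiver effect, and $\theta=(\alpha,\beta)$. The parameter space is $\Theta=\{\|\theta\|_\infty\le B,\ \|\gamma\|_\infty\le B\}$ for a fixed $B>0$. The sparsity level $\rho\in[1/n,1]$ is known, and $D=n\rho$. Only the order of $\rho$ matters, since a constant factor can be absorbed in $\theta$ by enlarging $B$. The case $\rho=1$ is the dense model of \cite{lqx}.

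The covariates $Z_{ij}\in\mathbb R^p$ are public and non-random, with $p$ fixed and $\|Z_{ij}\|_\infty\le1$. For disjoint node sets $S$ and $R$, let $\mathcal Z(S,R)$ be the convex hull of $\{Z_{ij}:i\in S,\ j\in R\}$. Fix $c_0>0$. The upper bounds use the first condition below and the lower bounds use the second.

\begin{condition}\label{c1}
There are $4p$ disjoint node sets $S_u,S_u',R_u,R_u'$, $u=1,\dots,p$, each of size at least $c_0n$, with the following property. Every $p\times p$ matrix whose $u$th row lies in
\[
\mathcal C_u=\mathcal Z(S_u,R_u)-\mathcal Z(S_u,R_u')-\mathcal Z(S_u',R_u)+\mathcal Z(S_u',R_u'),\qquad u=1,\dots,p,
\]
has smallest singular value at least $c_0$.
\end{condition}

\begin{condition}\label{c2}
The first covariate $Z_{ij1}$ takes only two values $z_0,z_1$, with $z_1-z_0\ge c_0$.
\end{condition}

Condition \ref{c1} expresses identifiability for covariates built from node attributes. Suppose that $Z_{ij}=z(X_i,X_j)$, where the $X_i$ are i.i.d.\ vectors and $z$ is continuous on the product of their supports. Suppose also that no nonzero linear combination of the coordinates of $z$ is additive there, so that none is absorbed by $\theta$. Then the contrasts $z(x,y)-z(x,y')-z(x',y)+z(x',y')$ span $\mathbb R^p$. Choose $p$ independent contrasts and take the nodes whose attributes lie near the corresponding points, dividing them up where neighborhoods overlap. This gives Condition \ref{c1} with probability tending to one.

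Condition \ref{c2} holds whenever the model includes an indicator such as ``same gender''. Both the simulation design and the data example of \cite{lqx} include one.

\subsection{Local differential privacy}

Respondent $i$ holds the list $a_i=(a_{ij})_{j\ne i}$.

\begin{definition}
An \emph{$\eps$-local protocol} has a finite number of steps. At step $\ell$ the analyst uses the earlier messages and public randomness to choose a respondent $i$, a budget $\eps_\ell$, and a Markov kernel $Q_\ell$ such that
\[
Q_\ell(\cdot\mid a)\le e^{\eps_\ell}Q_\ell(\cdot\mid a')\qquad\text{for all lists }a,a'.
\]
The respondent publishes a draw from $Q_\ell(\cdot\mid a_i)$. The budgets charged to any one respondent sum to at most $\eps$. The protocol has \emph{one round} if each respondent speaks at most once and the choices do not depend on earlier messages.
\end{definition}

Replacing one list by any other changes the law of the transcript by a factor of at most $e^\eps$. In particular, the transcript is $\eps$-edge differentially private. Throughout, $\eps\le\bar\eps$ for a fixed $\bar\eps$, and $N=n\eps^2\ge1$.

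We use only the standard one-bit randomizer \cite{djw}. Let $x$ be a function of the list with a public bound $|x|\le M$. To \emph{report} $x$, the respondent publishes a random sign with mean $\tanh(\eps/2)\,x/M$. This uses budget $\eps$. The analyst multiplies the sign by $M/\tanh(\eps/2)$ and obtains an unbiased estimate $\widehat x$.

\subsection{Estimation using one bit from each respondent}

Let $b=\min(\lfloor1/\rho\rfloor,\lceil c_0n\rceil)$ and $r_0=\lfloor\lceil c_0n\rceil/b\rfloor$, so that $b\rho\asymp1$ and $r_0\asymp D$. Choose an integer $1\le r\le\min(r_0,\sqrt N)$. The construction is carried out for each $u=1,\dots,p$, and we mostly omit this index.

Take disjoint blocks $B_1,\dots,B_r\subset R$ and $B_1',\dots,B_r'\subset R'$, each of size $b$. For a sender $i\in S\cup S'$ and $g\in[-B,B]^p$, define
\[
W_{ik}(g)=\begin{cases}
(e^{-Z_{ij}^\top g},\,0)&\text{if $i$ has exactly one edge into $B_k\cup B_k'$, to }j\in B_k,\\
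(0,\,e^{-Z_{ij}^\top g})&\text{if $i$ has exactly one edge into $B_k\cup B_k'$, to }j\in B_k',\\
(0,0)&\text{otherwise.}
\end{cases}
\]
By \eqref{model}, its mean is
\begin{equation}\label{mean}
\mu_{ik}(g)=\kappa_{ik}\Big(\rho\sum_{j\in B_k}e^{\beta_j-Z_{ij}^\top(g-\gamma)},\ \rho\sum_{j\in B_k'}e^{\beta_j-Z_{ij}^\top(g-\gamma)}\Big),
\end{equation}
where $\kappa_{ik}=e^{\alpha_i}\prod_{j\in B_k\cup B_k'}(1-\pi_{ij})\asymp1$. At $g=\gamma$ the direction of this vector does not depend on $i$.

Write $x\wedge y=x_1y_2-x_2y_1$ on $\mathbb R^2$, and $\Lambda(x,y)=r^{-1}\sum_kx_k\wedge y_k$ on $(\mathbb R^2)^r$. With $\mu_i=(\mu_{ik})_{k\le r}$, we have $\Lambda(\mu_i(\gamma),\mu_{i'}(\gamma))=0$ for all senders $i,i'$, whatever $\theta$ is. Split each sender set into a pilot half and a main half.

\medskip\noindent\textbf{Round 1.}
Each pilot respondent is assigned a uniform $e\in\{1,2\}$ and a multi-index $\nu$ with $p$ independent Poisson$(2B)$ entries. She reports $x=Z_{ij}^\nu$ if she has exactly one edge into $B_1\cup B_1'$ and its endpoint $j$ lies in the $e$th of these two blocks. Otherwise she reports $x=0$.

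The vector with $e$th entry $2\exp(2Bp)(-g/2B)^\nu\,\widehat x$ and other entry zero is unbiased for $\mu_{i1}(g)$, for every $g$. Let $\widetilde\mu_u(g)$ and $\widetilde\mu_u'(g)$ be its averages over the two pilot halves. Let $\widetilde\gamma$ minimize $\sum_u\{\widetilde\mu_u(g)\wedge\widetilde\mu_u'(g)\}^2$ over $[-B,B]^p$.

\medskip\noindent\textbf{Round 2.}
From now on $S$ and $S'$ denote the main halves, and $\mu(g),\mu'(g)$ are the averages of $\mu_i(g)$ over them. Each respondent is independently reserved for Round 3 with probability $1/2$. Otherwise she reports one of the $2r(p+1)$ entries of $(W_{ik}(\widetilde\gamma),\nabla W_{ik}(\widetilde\gamma))_{k\le r}$, chosen uniformly.

Inverse probability weighting gives unbiased estimates $\widehat\mu,\widehat\mu',\widehat{\nabla\mu},\widehat{\nabla\mu}{}'$ of $\mu,\mu'$ and their gradients at $\widetilde\gamma$. Let $\widehat H$ be the $p\times p$ matrix with $u$th row $\Lambda(\widehat{\nabla\mu},\widehat\mu')+\Lambda(\widehat\mu,\widehat{\nabla\mu}{}')$.

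\medskip\noindent\textbf{Round 3.}
Put $t_{ik}=W_{ik}(\widetilde\gamma)\wedge\widehat\mu_k'$ for $i\in S$, and $t_{ik}=\widehat\mu_k\wedge W_{ik}(\widetilde\gamma)$ for $i\in S'$. Each reserved respondent reports
\begin{equation}\label{prod}
x_i=\operatorname{Im}\prod_{k=1}^r\Big(1+\sqrt{-1}\,\frac{t_{ik}}{\sqrt r}\Big).
\end{equation}
For every list, $|x_i|\le M:=\exp\{e^{2pB}(\|\widehat\mu\|^2+\|\widehat\mu'\|^2)/(2r)\}$, and $M$ is public. With $\sum^*$ denoting a sum over reserved respondents, set
\[
\widehat U_u=\frac2{\sqrt r}\Big(\frac1{|S|}\sideset{}{^*}\sum_{i\in S}\widehat x_i+\frac1{|S'|}\sideset{}{^*}\sum_{i\in S'}\widehat x_i\Big)-\Lambda(\widehat\mu,\widehat\mu'),
\qquad
\widehat\gamma=\widetilde\gamma-\widehat H^{-1}\widehat U .
\]
If $\widehat H$ is singular, take $\widehat\gamma=\widetilde\gamma$. No respondent reports twice, so this is an $\eps$-local protocol.

\section{Principal results}

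We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. Constants $c,C$, and those implied by $\asymp$, depend only on $B,p,c_0,\bar\eps$. Both $\rho$ and $\eps$ may vary with $n$. All $O_p$ statements and limits are uniform over $\Theta$.

\subsection{Consistency}

\begin{theorem}\label{t1}
Suppose that Condition \ref{c1} holds and $N\to\infty$. Then $\|\widetilde\gamma-\gamma\|=O_p(N^{-1/2})$. With $r=\min(r_0,\lfloor\sqrt N\rfloor)$,
\[
\|\widehat\gamma-\gamma\|=O_p\big\{(ND)^{-1/2}+N^{-3/4}\big\}.
\]
\end{theorem}

\begin{remark}
With $r$ pairs of blocks, the privacy noise is of order $(Nr)^{-1/2}$. Estimating the $O(r)$ nuisance quantities leaves a second-order error $\sqrt r/N$. These balance at $r=\sqrt N$. In a dense network the protocol therefore asks about only $O(\sqrt N)$ of the $n$ receivers. Theorem \ref{t3} shows that the remaining receivers cannot improve the rate.
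\end{remark}

\subsection{Asymptotic normality}

Let $n_S$ and $n_{S'}$ be the numbers of reserved respondents in $S$ and $S'$. Let $\widehat V$ be the diagonal matrix with entries
\[
\widehat V_{uu}=\frac{4M^2}{r\tanh^2(\eps/2)}\Big(\frac{n_S}{|S|^2}+\frac{n_{S'}}{|S'|^2}\Big).
\]

\begin{theorem}\label{t2}
Suppose that Condition \ref{c1} holds, $N\to\infty$ and $r=o(\sqrt N)$. Then $\widehat V^{-1/2}\widehat H(\widehat\gamma-\gamma)$ converges in distribution to $\mathcal N(0,I_p)$.
\end{theorem}

\begin{remark}
The matrices $\widehat V$ and $\widehat H$ are computed from the transcript, so confidence regions cost no further privacy. Their diameter is $O_p\{(Nr)^{-1/2}\}$. This is the rate of Theorem \ref{t1} when $D=o(\sqrt N)$. Otherwise it can be brought within any diverging factor of that rate.
\end{remark}

\subsection{Minimax lower bounds}

The next theorem is the main result. Put $\rho_*=\rho/\log n$.

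\begin{theorem}\label{t3}
Suppose that Condition \ref{c2} holds and $n$ is large enough. For every $\eps$-local protocol and every estimator $\check\gamma_1$ based on its transcript,
\begin{equation}\label{lb}
\sup_\Theta\Prob\big(|\check\gamma_1-\gamma_1|\ge c\,\psi\big)\ge\frac14,
\end{equation}
where $\psi=(ND)^{-1/2}+\min\{N^{-3/4},(\rho_*/N)^{1/2},\rho_*\}$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that Conditions \ref{c1} and \ref{c2} hold and $N\to\infty$. If $D\le\eps\sqrt n$ or $D\ge\eps^{-1}\sqrt n\log n$, the minimax rate for $\gamma$ is
\[
\frac1{\eps\sqrt{nD}}+\frac1{(n\eps^2)^{3/4}} .
\]
For fixed $\eps$ and every $D\in[1,n]$, the upper and lower bounds differ by a factor of at most $C_\eps(\log n)^{1/4}$.
\end{corollary}

The last two results identify the roles of interaction and of the receiver effects.

\begin{theorem}\label{t4}
Under Condition \ref{c2}, every one-round protocol satisfies \eqref{lb} with
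$\psi=(ND)^{-1/2}+\min\{(\rho/N)^{1/2},\rho\}$.
\end{theorem}

\begin{proposition}\label{p1}
Suppose that Condition \ref{c1} holds, $\eps$ is fixed, and $\beta$ is known while $\alpha$ is not. Then some $\eps$-local protocol estimates $\gamma$ with error $O_p\{(nD)^{-1/2}\}$ for all $D\in[1,n]$.
\end{proposition}

\begin{remark}
For dense networks, $\widetilde\gamma$ attains the bound $N^{-1/2}$ of Theorem \ref{t4}. For fixed $\eps$, no one-round protocol attains the rate of Theorem \ref{t1} when $D/\sqrt n\to\infty$.
\end{remark}

\begin{remark}
In \cite{graham,yjfl,lqx}, the degree parameters produce a removable bias and leave the rate of convergence unchanged. Corollary \ref{cor} and Proposition \ref{p1} show that under local privacy they change the rate itself, from $n^{-1}$ to $n^{-3/4}$ in a dense network.
\end{remark}

\section{Discussion}

Homophily can be estimated at the non-private rate without anyone seeing a respondent's list, provided that degrees are at most of order $\sqrt n$. In denser networks the attainable accuracy is that of a network with degrees of order $\sqrt n$.

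Some questions remain. When $\eps\to0$, our bounds can differ by more than a logarithm in the range $\eps\sqrt n<D<\eps^{-1}\sqrt n\log n$. The one-round rate is determined here only for dense networks. The lower bounds use a binary covariate, and we do not know whether faster rates are possible when every covariate takes many values. Our results concern rates, and we have not studied finite-sample performance. Finally, the covariates are public, and the nominations that a person receives are protected one at a time rather than jointly.

\appendix
\section{Proofs of the upper bounds}

\begin{lemma}\label{ident}
Let $i\in S_u$, $i'\in S_u'$ and $g\in[-B,B]^p$. Then $\mu_{ik}(g)\wedge\mu_{i'k}(g)=-w\,\Delta^\top(g-\gamma)$ for some $w\asymp1$ and $\Delta\in\mathcal C_u$. The gradient of the left side at $\gamma$ also has the form $-w\Delta$. Both statements hold for averages over $i,i',k$.
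\end{lemma}

\begin{proof}
Put $h=g-\gamma$. By the intermediate value theorem, each of the four entries of $\mu_{ik}(g)$ and $\mu_{i'k}(g)$ equals its value at $\gamma$ times $e^{-z^\top h}$, with $z$ in the corresponding convex hull. The values at $\gamma$ are of order one and have zero determinant. So the determinant at $g$ equals $w_0(e^{-y^\top h}-e^{-y'^\top h})$, where $w_0\asymp1$, the vectors $y,y'$ are bounded, and $y-y'\in\mathcal C_u$. The mean value theorem gives the first claim. Differentiating \eqref{mean} gives the second. Averages keep this form because $\mathcal C_u$ is convex.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\emph{Round 1.} The function $\widetilde\mu_u(g)$ is a power series in $-g/2B$ whose coefficients each have variance at most $C/N$. Hence
\[
\E\sup_g\|\widetilde\mu_u(g)-\E\widetilde\mu_u(g)\|\le CN^{-1/2}\sum_\nu2^{-|\nu|}\le CN^{-1/2},
\]
and the same holds for $\widetilde\mu_u'$. By Lemma \ref{ident} and Condition \ref{c1}, the vector $(\E\widetilde\mu_u(g)\wedge\E\widetilde\mu_u'(g))_u$ vanishes at $\gamma$ and has norm at least $c\|g-\gamma\|$. Thus $\eta:=\|\widetilde\gamma-\gamma\|=O_p(N^{-1/2})$.

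In the rest of the proof we condition on Round 1 and allow any $r\le\min(r_0,\sqrt N)$. The functions $\mu_i,\mu,\mu'$ are evaluated at $\widetilde\gamma$ unless stated otherwise.

\emph{Round 2.} The vector $\widehat\mu$ is a sum of $|S|$ independent vectors with at most one nonzero entry. A given entry of a summand is nonzero with probability at most $1/r$, and has size at most $Cr/(n\eps)$. Therefore
\begin{equation}\label{cov}
\operatorname{Cov}(\widehat\mu)\preceq (Cr/N)\,I .
\end{equation}
The same bound holds for the other three estimates. In particular $M=O_p(1)$.

Put $U_u(g)=\Lambda(\mu(g),\mu'(g))$. Then $U(\gamma)=0$, the second derivatives of $U$ are bounded, and $\|\nabla U(\gamma)^{-1}\|\le C$ by Lemma \ref{ident}. By \eqref{cov} and the Cauchy--Schwarz inequality, $\widehat H-\nabla U(\gamma)=O_p(\sqrt{r/N})=o_p(1)$. So
\begin{equation}\label{jac}
\|\widehat H^{-1}\|=O_p(1),\qquad U(\widetilde\gamma)=\widehat H(\widetilde\gamma-\gamma)+O_p(\sqrt r/N).
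\end{equation}

\emph{Round 3.} Let $\E_2$ denote expectation given the first two rounds and the assignments. The entries of $\zeta=\widehat U-\E_2\widehat U$ have conditional variance at most $\widehat V_{uu}=O_p\{(Nr)^{-1}\}$. We now compute $\E_2\widehat U$.

Put $m_{ik}=\mu_{ik}\wedge\widehat\mu_k'$ for $i\in S$ and $m_{ik}=\widehat\mu_k\wedge\mu_{ik}$ for $i\in S'$. Let
\[
T_i=r^{-1/2}\sum_km_{ik},\qquad V_i=r^{-1}\sum_km_{ik}^2\le2\log M .
\]
For a reserved respondent the $t_{ik}$ are conditionally independent over $k$, because the blocks are disjoint. Thus $\E_2x_i$ is given by \eqref{prod} with $m_{ik}$ in place of $t_{ik}$. For real $y$ we have $|\log(1+\sqrt{-1}\,y)-\sqrt{-1}\,y|\le y^2/2$ and $|\sin y-y|\le y^2$. It follows that
\begin{equation}\label{lin}
|\E_2x_i-T_i|\le T_i^2+MV_i .
\end{equation}
For $i\in S$ we have $m_{ik}=\mu_{ik}\wedge(\widehat\mu_k'-\mu_k')+O(\eta)$, and similarly for $i\in S'$. By \eqref{cov}, $\E(T_i^2+V_i)\le C(r/N+r\eta^2)$. Hence replacing every $\E_2x_i$ by $T_i$ changes $\E_2\widehat U$ by $O_p(\sqrt r/N)$.

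Let $\bar\mu=(2/|S|)\sum^*_{i\in S}\mu_i$, and define $\bar\mu'$ in the same way. After the replacement, $\E_2\widehat U_u$ becomes
\[
\Lambda(\bar\mu,\widehat\mu')+\Lambda(\widehat\mu,\bar\mu')-\Lambda(\widehat\mu,\widehat\mu')
=\Lambda(\bar\mu,\bar\mu')-\Lambda(\widehat\mu-\bar\mu,\widehat\mu'-\bar\mu').
\]
Since $\|\mu_i\|^2\le Cr$, we have $\operatorname{Cov}(\bar\mu)\preceq(Cr/n)I$. So $\widehat\mu-\bar\mu$ and $\widehat\mu'-\bar\mu'$ are independent centered vectors in $\mathbb R^{2r}$ that satisfy \eqref{cov}. The last term therefore has second moment at most $Cr^{-2}\cdot r\cdot(r/N)^2=Cr/N^2$.

Next, $\Lambda(\bar\mu,\bar\mu')-U_u(\widetilde\gamma)$ is the average over $S\times S'$ of $(w_iw_{i'}-1)\Lambda(\mu_i,\mu_{i'})$. Here the $w_i$ are independent and uniform on $\{0,2\}$, and $\Lambda(\mu_i,\mu_{i'})=O(\eta)$. This average is $O_p(\eta/\sqrt n)=O_p(1/N)$.

We have shown that $\widehat U=U(\widetilde\gamma)+\zeta+O_p(\sqrt r/N)$. With \eqref{jac}, this gives
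\begin{equation}\label{exp}
\widehat H(\widehat\gamma-\gamma)=-\zeta+O_p(\sqrt r/N).
\end{equation}
As $r\le\sqrt N$, the right side is $O_p\{(Nr)^{-1/2}\}$. Taking $r\asymp\min(D,\sqrt N)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

Given the first two rounds, the entries of $\zeta$ are independent. With probability tending to one, each is a sum of order $n$ independent centered terms of size at most $C(\widehat V_{uu}/n)^{1/2}$, and $\widehat V_{uu}\ge c/(Nr)$.

The conditional variance of $\widehat x_i$ is $M^2/\tanh^2(\eps/2)-(\E_2x_i)^2$. The first term is at least one. The average of the second is $o_p(1)$, by \eqref{lin} and $|x_i|\le M$. So the conditional variance of $\zeta_u$ is $\{1+o_p(1)\}\widehat V_{uu}$. Lyapunov's theorem gives $\widehat V^{-1/2}\zeta\to\mathcal N(0,I_p)$. After the same scaling, the remainder in \eqref{exp} is $O_p(r/\sqrt N)=o_p(1)$. \qed

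\subsection{Proof of Proposition \ref{p1}}

Apply Theorem \ref{t1} to half of each sender set. This suffices if $D\le\sqrt n$. Otherwise it gives $\widehat\gamma$ with error $\eta=O_p(n^{-3/4})$.

Now take $r=r_0$ and the known vectors $v_k=\rho(\sum_{j\in B_k}e^{\beta_j},\sum_{j\in B_k'}e^{\beta_j})$. Average $\Lambda(\mu_i(g),v)$ over each of the $2p$ unused half-sets. These $2p$ functions vanish at $\gamma$. By \eqref{mean}, the gradients at $\gamma$ for $S_u$ and $S_u'$, after division by factors of order one, have a difference in $-\mathcal C_u$. So the $2p\times p$ Jacobian has smallest singular value at least $c$.

Each unused respondent is assigned one of two tasks with equal probability. The first task is to report a random entry of the bounded vector $\Lambda(\nabla W_i(\widehat\gamma),v)$. This estimates the Jacobian within $O_p(n^{-1/2})$. The second is to report \eqref{prod} with $t_{ik}=W_{ik}(\widehat\gamma)\wedge v_k$. Now $|m_{ik}|\le C\eta$. By \eqref{lin}, the $2p$ function values at $\widehat\gamma$ are estimated within
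\[
O_p\{(nr)^{-1/2}+\sqrt r\,\eta^2+\eta/\sqrt n\}=O_p\{(nD)^{-1/2}\}.
\]
One least-squares Newton step from $\widehat\gamma$ has an error of the same order. \qed

\section{Proofs of the lower bounds}

We use the two-point method. Suppose that two priors on $\Theta$ have constant values of $\gamma_1$ at distance $\Delta$, and that their transcript laws are within $1/2$ in total variation. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ at some parameter. It is enough to treat the two summands of $\psi$ separately.

\subsection{Preliminaries}

Fix a step $\ell$, the earlier transcript, and the chosen respondent $i$. Let $\nu=Q_\ell(\cdot\mid0)$ be the law of her message when her list is empty. Put $x_j=\pi_{ij}/\sqrt\rho$. Write the conditional $\nu$-density of the message $o$ as $1+\Phi_o(x)$. It lies in $[e^{-\bar\eps},e^{\bar\eps}]$.

\begin{lemma}\label{deriv}
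Wherever $\pi_{ij}(1-\pi_{ij})\asymp\rho$ for all $j\neq i$, the function $\Phi=\Phi_o$ satisfies
\[
\|\nabla^k\Phi\|\le C\eps_\ell\quad(k=1,2,3),\qquad
\sum_j|\partial_j^2\Phi|\le C\eps_\ell,\qquad
\sum_j|\partial_w\partial_j^2\Phi|\le C\eps_\ell\|w\|
\]
for every direction $w$. For the respondent's first message, $\Phi$ is multilinear.
\end{lemma}

\begin{proof}
Let $q(a)$ be the $\nu$-density of $Q_\ell(\cdot\mid a)$ at $o$. Let $q_0(a)$ be the product of the corresponding densities for her earlier messages. Then $|q-1|\le C\eps_\ell$ and $q_0\asymp1$. The rows of $A$ are independent, so Bayes' formula gives $\Phi=\Phi_1/\Phi_0$, where $\Phi_1=\E[q_0(q-1)]$ and $\Phi_0=\E q_0$.

For any function $F$ of the list, $\E F$ is multilinear in $(\pi_{ij})_j$. Consider the orthonormal system
\[
\prod_{j\in T}\frac{a_{ij}-\pi_{ij}}{\{\pi_{ij}(1-\pi_{ij})\}^{1/2}},
\]
indexed by sets $T$. The $T$th coefficient of $F$ is the mixed derivative of $\E F$ in $(\pi_{ij})_{j\in T}$, multiplied by $\prod_{j\in T}\{\pi_{ij}(1-\pi_{ij})\}^{1/2}$. Bessel's inequality gives $\|\nabla_x^k\E F\|\le C\sup|F|$ for $k\le3$. The first bound follows by the Leibniz rule.

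Finally, $\partial_j^2\Phi_1=\partial_j^2\Phi_0=0$ implies $\partial_j^2\Phi=-2\,\partial_j\Phi\,\partial_j\log\Phi_0$. The other two bounds follow from this identity and the Cauchy--Schwarz inequality.
\end{proof}

We will repeatedly use
\begin{equation}\label{kl}
\mathrm{KL}(f\,\|\,f')\le e^{\bar\eps}\int(f-f')^2d\nu\quad\text{if }f'\ge e^{-\bar\eps},
\qquad\qquad \sum_\ell\eps_\ell^2\le N .
\end{equation}

\emph{The term $(ND)^{-1/2}$.} Take $\theta=0$ and compare $\gamma=0$ with $\gamma=(\Delta,0,\dots,0)$. Each vector $x$ moves by at most $C\Delta\sqrt D$. By Lemma \ref{deriv}, \eqref{kl} and the chain rule, the divergence between the transcripts is at most $CND\Delta^2$. Taking $\Delta=c(ND)^{-1/2}$ gives this term in Theorems \ref{t3} and \ref{t4}.

\emph{A submodel.} Let $\bar\pi=\rho/(1+\rho)$ and
\[
G_a(y)=\frac{\kappa y}{1+(\kappa-1)y},\qquad\kappa=e^{a(z_1-z_0)} .
\]
Let $a\in[B/4,B/2]$ and $|y_j-\bar\pi|\le c_1\rho$, where $c_1$ is a small constant. Take $\alpha=0$, $\gamma=(a,0,\dots,0)$ and $\beta_j=\operatorname{logit}y_j-\log\rho-az_0$. This parameter lies in $\Theta$. It gives $\pi_{ij}=y_j$ when $Z_{ij1}=z_0$, and $\pi_{ij}=G_a(y_j)$ when $Z_{ij1}=z_1$. On this range,
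\begin{equation}\label{G}
G_a'\asymp1,\qquad -G_a''\asymp1,\qquad \partial_aG_a\asymp\rho,\qquad |G_a'''|+|\partial_aG_a'|\le C .
\end{equation}
Since $G_a$ is concave, an increase in the spread of the $y_j$ can be offset by an increase in $a$, so that both mean edge probabilities stay fixed. Both proofs below use this fact.

\subsection{Proof of Theorem \ref{t3}}

Let $K\ge1$ be a large constant and $c_2$ a small one. They are chosen at the end, in that order, and the constants $C$ do not depend on them. Put
\[
\delta^2=c_2\min(N^{-1/2},\rho_*),\qquad \mathcal I=1+N\delta^2,\qquad t_1=\frac1{K\sqrt{\mathcal I}},\qquad L=20\sqrt{\log n}.
\]

\medskip\noindent\emph{Step 1: the priors.}
Let $\omega$ be an odd smooth function with $\omega(s)=s$ on $[-L,L]$, with $|\omega|\le2L$, and with its first three derivatives bounded by an absolute constant. For $t\in[0,t_1]$, draw $s\sim\mathcal N(0,(1+t)I_n)$ and set
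\[
y_j=\bar\pi+\delta\sqrt\rho\,\omega(s_j).
\]
For small $c_2$ we have $|y_j-\bar\pi|\le c_1\rho$. Define $a(t)$ by $a(0)=B/4$ and by requiring that $\E G_{a(t)}(y_j)$ be constant in $t$. By the heat equation,
\[
\dot a\;\E\,\partial_aG_a(y_j)=-\tfrac12\E\,\partial_{s_j}^2G_a(y_j).
\]
The event $|s_j|>L$ has probability at most $2n^{-100}$, so \eqref{G} gives $\dot a\asymp\delta^2$. Hence $a(t)$ stays in $[B/4,B/2]$, and
\begin{equation}\label{sep}
a(t_1)-a(0)\asymp\delta^2t_1\asymp K^{-1}\min(\delta^2,\delta/\sqrt N).
\end{equation}
This has the order required in the theorem. It remains to compare the transcripts under $t=0$ and $t=t_1$.

For a given respondent, $x_j=\pi_{ij}/\sqrt\rho$ is a function of $(s_j,t)$. Primes denote derivatives in $s_j$. Put $h_j=\partial_tx_j+x_j''/2$. The prior mean of $x_j$ does not depend on $t$, so $h_j$ has mean zero under $\mathcal N(0,1+t)$. For $|s_j|\le L$, \eqref{G} gives
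\begin{equation}\label{xb}
|x_j'|\le C\delta,\qquad|x_j''|\le C\delta^2,\qquad|x_j'''|+|h_j'|\le C\delta^3 .
\end{equation}
Let $f_o(s,t)=1+\Phi_o(x(s,t))$ be the density of the next message. By Lemma \ref{deriv} and the chain rule, on the cube $\|s\|_\infty\le L$,
\begin{equation}\label{fb}
\|\nabla_s^kf_o\|\le C\eps_\ell\,\delta^k,\qquad k=1,2,3 .
\end{equation}
For $k=1$ this holds for all $s$. Outside the cube, $h_j$ and the derivatives in \eqref{xb} are bounded by $C$.

\medskip\noindent\emph{Step 2: a Gaussian simulator.}
We construct a simulator that does not know $t$. It sees $s$ only through adaptively chosen measurements $Y=v^\top s+\xi$, with independent standard normal $\xi$. Let $J=\sum vv^\top$ and $w=\sum Yv$, summed over the measurements made so far. Under the prior with index $t$, the posterior of $s$ given the simulator's history is $\mathcal N(m_t,\Sigma_t)$, where
\[
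\Sigma_t=\{J+(1+t)^{-1}I\}^{-1},\qquad m_t=\Sigma_tw .
\]
Write $\langle\cdot\rangle_t$ for expectation under this Gaussian law.

The simulator follows the protocol. To produce message $\ell$, it computes
\[
\bar f_o=\langle f_o(\cdot,0)\rangle_0,\qquad\varphi_o=\langle\nabla f_o(\cdot,0)\rangle_0 .
\]
These satisfy $\bar f_o\asymp1$, $\int\bar f_o\,d\nu=1$ and $\int\varphi_o\,d\nu=0$. It draws a proposal $o$ from $\bar f\,d\nu$ and makes one measurement, with $v=\sqrt{2\pi}\,\varphi_o/\bar f_o$. If $Y>v^\top m_0$, it publishes $o$. Otherwise it publishes a fresh draw from $\bar f\,d\nu$.

Put $u_o=\varphi_o^\top(s-m_0)/\bar f_o$. Given $s$, the proposal $o$ is accepted with probability $\frac12+u_o+O(u_o^2)$. Since $\int u_o\bar f_o\,d\nu=0$, the published message has conditional density
\begin{equation}\label{sim}
f_o^{\rm sim}(s)=\bar f_o+\varphi_o^\top(s-m_0)+O\Big(u_o^2+\int u_{o'}^2\,\nu(do')\Big).
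\end{equation}

By \eqref{fb} and \eqref{kl}, $\tr J\le CN\delta^2\le C\mathcal I$ at all times. We also have $\dot\Sigma_t=\Sigma_t^2/(1+t)^2$ and $\dot m_t=\Sigma_tm_t/(1+t)^2$. Diagonalizing $J$ gives
\begin{equation}\label{post}
\Sigma_t\preceq2I,\qquad\|\Sigma_t-(1+t)I\|+\|\dot\Sigma_t-I\|\le C\sqrt{\mathcal I},\qquad\|\dot m_t\|\le\|m_t\| .
\end{equation}
Under the prior with index $t$,
\begin{equation}\label{m2}
\E\|m_t\|^2=\E\tr\{(1+t)I-\Sigma_t\}\le4\,\E\tr J\le C\mathcal I .
\end{equation}

\medskip\noindent\emph{Step 3: the simulator cannot distinguish the priors.}
Up to a term free of $t$, the log-likelihood of the simulator's full history is
\[
l(t)=\tfrac12w^\top\Sigma_tw-\tfrac12\log\det\{I+(1+t)J\}.
\]
In an eigenbasis of $J$, with eigenvalues $\lambda_k$,
\[
-l''(t)\le\sum_k\frac{\lambda_kw_k^2}{\{1+(1+t)\lambda_k\}^3}\le\|m_t\|^2 .
\]
The dependence on $t$ enters only through a Gaussian prior density, so we may differentiate under the integral. By \eqref{m2}, the Fisher information $\E\,l'(t)^2=-\E\,l''(t)$ is at most $C\mathcal I$. The total variation distance between the simulated transcripts under $0$ and $t_1$ is therefore at most
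\begin{equation}\label{tv1}
\tfrac12\int_0^{t_1}\E|l'(t)|\,dt\le Ct_1\sqrt{\mathcal I}=C/K .
\end{equation}

\medskip\noindent\emph{Step 4: each simulated message is accurate under both priors.}
Fix $\tau\in\{0,t_1\}$. Call a history \emph{good} if $\|m_\tau\|\le K\sqrt{\mathcal I}$ and $\|m_\tau\|_\infty\le L/4$. We claim that, at a good history,
\begin{equation}\label{key}
\big\langle\{f_o(s,\tau)-f_o^{\rm sim}(s)\}^2\big\rangle_\tau\le C\eps_\ell^2\delta^4\qquad\text{for all }o.
\end{equation}

By \eqref{post} and Gronwall's inequality, $\|m_t\|\le3K\sqrt{\mathcal I}$ and $\|m_t-m_\tau\|\le3$ for all $t\in[0,t_1]$. Thus $\|m_t\|_\infty\le L/2$, and each $\mathcal N(m_t,\Sigma_t)$ gives mass at most $2ne^{-L^2/16}=2n^{-24}$ to the complement of the cube. There the derivative expressions integrated below are at most $Cn\eps_\ell$, or $Cn\eps_\ell^2$ for squared ones. Since $\delta^2\ge c\,c_2/(n\log n)$, their contribution is negligible for large $n$. We may therefore use \eqref{xb} and \eqref{fb} inside these expectations. We drop the index $o$.

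Let $\mathcal H=\partial_t+\frac12\sum_j\partial_{s_j}^2$. For a smooth function $F(s,t)$ with bounded derivatives,
\begin{equation}\label{flow}
\frac d{dt}\langle F\rangle_t=\langle\mathcal HF\rangle_t+\dot m_t^\top\langle\nabla F\rangle_t+\tfrac12\tr\{(\dot\Sigma_t-I)\langle\nabla^2F\rangle_t\}.
\end{equation}
We first show that, for every unit vector $e$,
\begin{equation}\label{heat}
|\langle\mathcal Hf\rangle_t|+|\langle\partial_e\mathcal Hf\rangle_t|\le C\eps_\ell\,\delta^2K\sqrt{\mathcal I}.
\end{equation}
The chain rule gives
\[
\mathcal Hf=\sum_jh_j\,\partial_j\Phi+\tfrac12\sum_j(x_j')^2\,\partial_j^2\Phi .
\]
By Lemma \ref{deriv} and \eqref{xb}, the second sum and its derivative in direction $e$ are at most $C\eps_\ell\delta^2$. For the first sum we use the following bound for a vector field $X(s)$:
\begin{equation}\label{field}
\Big|\Big\langle\sum_jh_jX_j\Big\rangle_t\Big|\le C\delta^3\Big\langle K\sqrt{\mathcal I}\,\|X\|+\sqrt{\mathcal I}\,\|\nabla X\|+\sum_j|\partial_{s_j}X_j|\Big\rangle_t .
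\end{equation}

To prove \eqref{field}, split each term into a product of means and a covariance. The function $h_j$ is centered under $\mathcal N(0,1+t)$, and $|h_j'|\le C\delta^3$. Coupling this normal law with the posterior law of $s_j$ gives
\[
|\langle h_j\rangle_t|\le C\delta^3\{|m_{t,j}|+|\Sigma_{t,jj}-1-t|\}.
\]
With \eqref{post}, this bounds the products of means by the first term of \eqref{field}. For the covariances we use the Gaussian covariance identity
\[
\operatorname{Cov}(h_j,X_j)=\int_0^1\sum_k\Sigma_{t,jk}\,\E\big[h_j'(s_j^\lambda)\,\partial_{s_k}X_j(s)\big]\,d\lambda,
\]
where $s$ and $s^\lambda$ are jointly Gaussian, each has law $\mathcal N(m_t,\Sigma_t)$, and their cross-covariance is $\lambda\Sigma_t$. Write $\Sigma_t=\{\Sigma_t-(1+t)I\}+(1+t)I$ and sum over $j$. The first part gives the second term of \eqref{field}, by \eqref{post} and the Cauchy--Schwarz inequality. The second part gives the third term.

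Apply \eqref{field} to $X(s)=(\nabla\Phi)(x(s,t))$ and to $\partial_eX$. In both cases, Lemma \ref{deriv} and \eqref{xb} bound $\|X\|$, $\|\nabla X\|$ and $\sum_j|\partial_{s_j}X_j|$ by $C\eps_\ell$. The only remaining term of $\partial_e\mathcal Hf$ is $\sum_je_jh_j'\,\partial_j\Phi$, which is at most $C\eps_\ell\delta^3$. This proves \eqref{heat}.

Now apply \eqref{flow} to $F=\partial_ef$. By \eqref{heat}, \eqref{fb} and \eqref{post}, each of its three terms is at most $C\eps_\ell\delta^2K\sqrt{\mathcal I}=C\eps_\ell\delta^2/t_1$. Integrating in $t$ and taking the supremum over $e$, we obtain
\begin{equation}\label{grad}
\|\langle\nabla f\rangle_t-\varphi\|\le C\eps_\ell\delta^2,\qquad0\le t\le t_1 .
\end{equation}

Next apply \eqref{flow} to the residual $R=f-\bar f-\varphi^\top(s-m_0)$. We have $\langle R\rangle_0=0$, $\mathcal HR=\mathcal Hf$ and $\nabla^2R=\nabla^2f$, and $\langle\nabla R\rangle_t$ is bounded by \eqref{grad}. The same calculation gives $|\langle R\rangle_\tau|\le C\eps_\ell\delta^2$. Two applications of the Gaussian Poincar\'e inequality give
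\[
\operatorname{Var}_\tau(R)\le2\big\langle\|\nabla f-\varphi\|^2\big\rangle_\tau
\le2\|\langle\nabla f\rangle_\tau-\varphi\|^2+4\big\langle\|\nabla^2f\|^2\big\rangle_\tau\le C\eps_\ell^2\delta^4 .
\]
Finally, $\langle u_o^4\rangle_\tau\le C\|\varphi_o\|^4\le C\eps_\ell^4\delta^4$, since $\|m_\tau-m_0\|\le3$. Together with \eqref{sim}, these bounds prove \eqref{key}.

\medskip\noindent\emph{Step 5: conclusion.}
Under the prior with index $\tau$, the posterior mean $m_\tau$ is a martingale along the steps, closed by $s$. Apply Doob's inequality to $\|m_\tau\|^2$, using \eqref{m2}, and to $\exp(\pm Lm_{\tau,j}/8)$. The probability that a history which is not good ever occurs is at most
\[
C/K^2+2ne^{-L^2/64}=C/K^2+o(1).
\]

Consider a hybrid process that runs the simulator until the first such history, and afterwards draws the messages from their true densities $f_o(s,\tau)$. Its total variation distance from the simulator is at most the probability just bounded.

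We compare the law of $s$ and the published transcript under the hybrid with their law under the true protocol. Use the chain rule, and use convexity of the divergence to condition on the simulator's full history. Steps after the switch contribute nothing. Before the switch, $s$ has conditional law $\mathcal N(m_\tau,\Sigma_\tau)$, so \eqref{kl} and \eqref{key} apply. The total divergence is at most
\[
C\delta^4\,\E\sum_\ell\eps_\ell^2\le CN\delta^4\le Cc_2^2 .
\]

Apply Pinsker's inequality for $\tau=0$ and for $\tau=t_1$, and add \eqref{tv1}. The true transcripts under the two priors are within $C/K+Cc_2+o(1)$ in total variation. This is at most $1/2$ for large $K$, small $c_2$ and large $n$. The theorem follows from \eqref{sep}. \qed

\subsection{Proof of Corollary \ref{cor}}

If $D\le\eps\sqrt n=\sqrt N$, the term $(ND)^{-1/2}$ dominates the upper bound. If $D\ge\eps^{-1}\sqrt n\log n$, then $\rho_*\ge N^{-1/2}$ and the minimum in $\psi$ equals $N^{-3/4}$.

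For fixed $\eps$ and $D$ between these limits, the minimum has order $(\rho_*/n)^{1/2}$. Then $\psi$ is at least a constant times the geometric mean of $(nD)^{-1/2}$ and $(\rho_*/n)^{1/2}$, which is $n^{-3/4}(\log n)^{-1/4}$. \qed

\subsection{Proof of Theorem \ref{t4}}

Let $s_1,\dots,s_n$ be independent uniform signs. For $t\in[0,1]$, set $y_j=\bar\pi+c_3\rho(1+t)s_j$, where $c_3$ is a small constant. Define $a(t)$ by $a(0)=B/4$ and by keeping $\E G_{a(t)}(y_j)$ constant. By \eqref{G}, $\dot a\asymp c_3^2\rho$, so $a(t)$ stays in $[B/4,B/2]$.

For each respondent, $x_j=\bar x_j+k_j(t)s_j$. Here $\bar x_j$ is free of $t$, $k_j\asymp c_3\sqrt\rho$, and $|\dot k_j|\le Ck_j$. Condition on the public randomness. The multilinear functions $\Phi_o$ are then fixed independently of $s$.

Expand $\Phi_o(x(s,t))=\sum_T\phi_T(t)\prod_{j\in T}s_j$. Each $\phi_T(t)$ is a constant times $\prod_{j\in T}k_j(t)$, so $|\dot\phi_T|\le C|T||\phi_T|$. By Parseval's identity and Lemma \ref{deriv},
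\[
\E_s(\partial_t\Phi_o)^2\le C\sum_T|T|^2\phi_T^2
\le C\,\E_s\big(\rho\|\nabla\Phi_o\|^2+\rho^2\|\nabla^2\Phi_o\|^2\big)\le C\eps^2\rho .
\]
By \eqref{kl}, the divergence between the joint laws of $s$ and the transcript under $0$ and $t$ is at most $CN\rho t^2$. Take $t=c\min\{1,(N\rho)^{-1/2}\}$. The transcripts are then within $1/2$ in total variation, while $a(t)-a(0)\ge c\min\{\rho,(\rho/N)^{1/2}\}$. \qed

\end{document}
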